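# Worst-Case Convergence of Iterative Water-Filling for Gaussian Vector Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how far iterative water-filling can be from the sum capacity of a real Gaussian multiple-access channel with $K\ge2$ individually power-constrained users and $m$ output dimensions. From the zero starting point, the gap after $t$ iterations is at most $(K-1)m/(t+1)$ nats on every channel. After one iteration, the worst gap per output dimension, over all $m$, is found exactly. It is $1/(2e)$ nats for two users and $(\log K-1)/2+o(1)$ nats for large $K$. For $m\ge24$, channels depending on $t$ are constructed which show that the worst gap has order $m\log K$ for $t\le K/\log^2K$ and order $mK/t$ for $t\ge K$. Between these ranges, it is determined within a factor $O(\sqrt{\log K})$.**

***Index Terms*—Channel capacity, convergence rate, convex optimization, Gaussian channels, multiple-access channels, water-filling.**

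## I. Introduction

In a Gaussian vector multiple-access channel, several transmitters with separate power budgets share one receiver. The sum capacity is the maximum of a log-determinant over their covariance matrices. The iterative water-filling algorithm of Yu, Rhee, Boyd, and Cioffi [1] computes this maximum by letting the users take turns, each water-filling against the noise and the signals of the others. It is proved in [1] that the sum rate converges to the sum capacity, and that one iteration from zero leaves a gap of at most $(K-1)m/2$ nats. This bound involves neither the channel gains nor the powers. It leaves open what later iterations guarantee, and whether the linear growth in $K$ is real.

Several results bear on these questions. Hong, Wang, Razaviyayn, and Luo [2] proved an $O(1/t)$ rate for cyclic block minimization, with iterative water-filling as an example. Their constant contains Lipschitz constants and a level-set radius, so it depends on the channel. Sun and Ye [3] showed that the cyclic order can be very slow on unconstrained quadratics, but their examples are not water-filling problems.

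The first iteration is also a greedy online algorithm, and the analysis of Eghbali and Fazel [4] shows that it achieves at least half of the sum capacity. For diagonal channels, it is a greedy rule for online Nash welfare with $m$ agents and $K$ items. Banerjee, Gkatzelis, Gorokh, and Jin [5] showed that no online rule can avoid losing a factor of about $K/e$ when $m=K$ is large. Exact ratios in terms of the number of agents are given in [6] for a scalar allocation model.

The main contribution of this paper is a nearly complete characterization of the worst case. Let $D(K,m,t)$ be the supremum, over all channels, of the gap after $t$ iterations from zero. For $K\ge2$, $t\ge1$, and $m\ge24$,

$$c_0\,m\min\left\{\log K,\sqrt{\frac Kt},\frac Kt\right\}\le D(K,m,t)\le m\min\left\{\frac{\log K}2,\frac{K-1}{t+1}\right\}\tag{1}$$

where $c_0>0$ is an absolute constant. The upper bound holds for every $m$. In addition, $\sup_m D(K,m,1)/m$ is computed exactly for every $K$. The two sides of (1) have the same order except when $K/\log^2K<t<K$, where a factor of order at most $\sqrt{\log K}$ remains.

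The upper bounds use weak duality, as in [1], but with a dual point built from all the output covariances of an iteration. The one-iteration example follows the pattern of [5], which already gives the leading terms $\log K-1$ on the lower side. The examples for later iterations use the familiar fact that projections onto slowly turning subspaces act almost as a rotation, known in physics as the Zeno effect (see, e.g., [7]).

Section II fixes the notation. Section III proves the upper bounds and the exact one-iteration constant. Section IV constructs the slow channels, and Section V concludes.

## II. Problem Formulation

Consider the real channel $\boldsymbol Y=\sum_{i=1}^KH_i\boldsymbol X_i+\boldsymbol Z$ with $K\ge2$ users, $m$ outputs, arbitrary input dimensions, and noise covariance $S_z>0$. The received covariance of user $i$ ranges over

$$\mathcal A_i=\{H_iS_iH_i^T: S_i\ge0,\ \operatorname{tr}(S_i)\le P_i\}.$$

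For $A_i\in\mathcal A_i$, the output covariance is $W=S_z+\sum_iA_i$, and the sum rate is $\frac12\log|W|-\frac12\log|S_z|$. Its maximum is the sum capacity. All logarithms are natural.

In one *iteration*, users $1,\ldots,K$ successively maximize the sum rate over their own covariance. Since $\log|\cdot|$ is strictly concave, the maximizing $A_i$ is unique. It is characterized by

$$\operatorname{tr}(W^{-1}A)\le\operatorname{tr}(W^{-1}A_i)\quad\text{for all }A\in\mathcal A_i\tag{2}$$

where $W$ is the output covariance after the update. Equivalently, $\operatorname{tr}(W^{-1}A_i)=P_i\lambda_{\max}(H_i^TW^{-1}H_i)$.

Let $\Delta_t$ be the sum capacity minus the sum rate after $t$ iterations. It is nonincreasing in $t$. The *zero start* is $S_1=\cdots=S_K=0$, and $D(K,m,t)$ is the supremum of $\Delta_t$ from this start over all $H_i$, $P_i$, and $S_z$.

## III. Convergence Behavior

### A. A Duality Bound

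Fix an iteration $t\ge1$. Let $W_0$ be the output covariance at its beginning. Let $A_i$ and $W_i$ be the received and output covariances just after user $i$ moves. Denote the eigenvalues of $W_i^{-1}W_{i-1}$ by $x_{i1},\ldots,x_{im}>0$.

*Lemma 1:* For any positive $c_1,\ldots,c_K$,

$$\begin{aligned}2\Delta_t\le{}&-m-m\log c_1+c_1\operatorname{tr}[W_1^{-1}(S_z+A_1)]\\&+\sum_{i=2}^K\left[c_i\operatorname{tr}(W_i^{-1}A_i)+\sum_{k=1}^m\log\max\left\{x_{ik},\frac{c_{i-1}}{c_i}\right\}\right].\end{aligned}\tag{3}$$

*Proof:* The idea is to find a matrix of small determinant that dominates every $W_i/c_i$. Set $M_1=W_1/c_1$. Given $M_{i-1}$, diagonalize simultaneously, $M_{i-1}=FF^T$ and $W_i/c_i=F\Lambda F^T$, and put $M_i=F\max(I,\Lambda)F^T$. Then $M_i\ge M_{i-1}$ and $M_i\ge W_i/c_i$.

The diagonal entries of $\Lambda$ are the eigenvalues of

$$c_i^{-1}W_i^{1/2}M_{i-1}^{-1}W_i^{1/2}\le\frac{c_{i-1}}{c_i}W_i^{1/2}W_{i-1}^{-1}W_i^{1/2}.$$

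Ordered eigenvalues are monotone in the semidefinite order [8], so

$$\log|M_i|-\log|M_{i-1}|\le\sum_k\log\max\left\{1,\frac{c_{i-1}}{c_ix_{ik}}\right\}.$$

Put $M=M_K$. Since $\log|W_1|=\log|W_K|+\sum_{i\ge2}\sum_k\log x_{ik}$,

$$\log|M|\le\log|W_K|-m\log c_1+\sum_{i\ge2}\sum_k\log\max\{x_{ik},c_{i-1}/c_i\}.$$

Now let $W^\star=S_z+\sum_iA_i^\star$ be optimal. Concavity gives $\log|W^\star|\le\log|M|+\operatorname{tr}(M^{-1}W^\star)-m$. Because $M^{-1}\le c_iW_i^{-1}$ for every $i$, condition (2) gives

$$\operatorname{tr}(M^{-1}W^\star)\le c_1\operatorname{tr}(W_1^{-1}S_z)+\sum_{i=1}^Kc_i\operatorname{tr}(W_i^{-1}A_i).$$

Combining these inequalities proves (3). □

### B. Rate of Convergence

Let $n=\sum_{i=2}^K\operatorname{rank}(H_i)$, so that $n\le(K-1)m$. If $n=0$, one iteration is optimal, so assume $n\ge1$.

*Theorem 1:* For every channel, every feasible starting point, and every $t\ge1$,

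$$\Delta_t\le\frac{n\Delta_{t-1}}{n+\Delta_{t-1}}.\tag{4}$$

Hence $\Delta_t\le n/t$. From the zero start, $\Delta_t\le n/(t+1)$.

*Proof:* Let $Q_i=S_z+\sum_{j\le i}A_j$, so that $Q_i\le W_i$ and $Q_K=W_K$. For $i\ge2$,

$$\operatorname{tr}(W_i^{-1}A_i)=\operatorname{tr}(W_i^{-1}Q_i)-\operatorname{tr}(W_{i-1}^{-1}Q_{i-1})+\operatorname{tr}[(W_{i-1}^{-1}-W_i^{-1})Q_{i-1}].$$

Since $0\le W_{i-1}^{-1/2}Q_{i-1}W_{i-1}^{-1/2}\le I$, the last term is at most $\sum_k(1-x_{ik})_+$. The other terms telescope. Lemma 1 with all $c_i=1$ therefore gives

$$2\Delta_t\le\sum_{i\ge2}\sum_k\ell(x_{ik}),\qquad \ell(x)=\begin{cases}1-x,&x\le1\\ \log x,&x\ge1.\end{cases}\tag{5}$$

Three facts about the eigenvalues are needed.

1. At most $n$ of the $x_{ik}$ with $i\ge2$ differ from 1, because $\operatorname{rank}(W_i-W_{i-1})\le\operatorname{rank}(H_i)$.
2. By (2), $\sum_k(1-x_{ik})=\operatorname{tr}[W_i^{-1}(W_i-W_{i-1})]\ge0$.
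3. Since $|W_1|\ge|W_0|$, $\sum_{i\ge2}\sum_k\log x_{ik}\ge-2(\Delta_{t-1}-\Delta_t)$.

Next, for $z\ge0$, $x>0$, and $\mu=1+z^2/3$, the following holds:

$$(2z+z^2)\ell(x)+\log x+\mu(1-x)\le2z^2.\tag{6}$$

For $x\le1$, maximizing over $x$ bounds the left side by $\xi-\log(1+\xi)$, where $\xi=2z+4z^2/3$. This vanishes at $z=0$, and its derivative in $z$ is

$$\frac{4z+8z^2+32z^3/9}{1+2z+4z^2/3}\le4z.$$

For $x\ge1$, maximizing over $x$ reduces (6) to

$$\frac{2z+8z^2/3}{(1+z)^2}-\log\frac{(1+z)^2}{\mu}\ge0.$$

This expression vanishes at $z=0$. Its derivative is $\frac{2z}3\left[\frac1\mu-\frac{1+3z}{(1+z)^3}\right]$, which is nonnegative because $(1+3z)\mu\le(1+z)^3$. Thus (6) holds.

Sum (6) over the $x_{ik}\ne1$ with $i\ge2$, and use (5) and the three facts. The result is

$$(1+z)^2\Delta_t\le\Delta_{t-1}+nz^2.$$

The choice $z=\Delta_{t-1}/n$ gives (4). So $1/\Delta_t$ grows by at least $1/n$ per iteration while the gap is positive, and $\Delta_t\le n/t$. From the zero start, all $x_{ik}\le1$ in the first iteration, so (5) gives $\Delta_1\le n/2$. Hence $\Delta_t\le n/(t+1)$. □

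The case $t=1$ contains the bound of [1, Theorem 3]. Unequal weights in Lemma 1 improve it to the best possible constant.

### C. The First Iteration

Define

$$\gamma_1=0,\qquad\gamma_{K+1}=\gamma_K+e^{-1-\gamma_K}.$$

The numbers $E_K=e^{1+\gamma_K}$ satisfy $E_1=e$ and $E_{K+1}=E_Ke^{1/E_K}$, so $1\le E_{K+1}-E_K\le1+1/E_K$. It follows that $\gamma_K\le\log K$ and $\gamma_K=\log K-1+O(K^{-1}\log K)$.

*Theorem 2:* For all $K\ge2$ and $m\ge1$, $D(K,m,1)\le m\gamma_K/2$. Moreover,

$$\lim_{m\to\infty}\frac{D(K,m,1)}m=\frac{\gamma_K}2.$$

*Proof:* Take $c_K=1$ and $c_i=e^{-1-\gamma_{K-i}}$ for $i<K$. Then $c_{i-1}=c_ie^{-c_i}$ and $c_i\le1$. In the first iteration, $W_1=S_z+A_1$ and $\operatorname{tr}(W_i^{-1}A_i)=\sum_k(1-x_{ik})$, with $0<x_{ik}\le1$. The bracket in (3) becomes

$$\sum_k\left[c_i(1-x_{ik})+\max\{\log x_{ik},-c_i\}\right].$$

Each term is nonpositive, since $c_i(1-x)\le\min\{-\log x,c_i\}$ on $(0,1]$. Therefore

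$$2\Delta_1\le m(c_1-1-\log c_1)=m\gamma_K.$$

For the converse, put $\beta_i=\prod_{j<i}(1-c_j)$ and $m_i=\lceil m\beta_i\rceil$. For large $m$, $m=m_1>\cdots>m_K>m_{K+1}=0$. Fix $\rho>1$ and let $S_z=W_0=I$. Obtain $W_i$ from $W_{i-1}$ by multiplying its first $m_i$ diagonal entries by $\rho$. Give user $i$ the channel $H_i=W_i^{1/2}$ and the power $P_i=m_i(1-1/\rho)$.

The input $S_i=I-W_i^{-1}W_{i-1}$ has trace $P_i$ and turns $W_{i-1}$ into $W_i$. It satisfies (2), because $H_i^TW_i^{-1}H_i=I$. So the first iteration ends at $W_K$.

Let user $i$ instead spread its power evenly over the coordinates $m_{i+1}<k\le m_i$, on which $W_i$ and $W_K$ agree. This shows that

$$2\Delta_1\ge\sum_{i=1}^K(m_i-m_{i+1})\log\frac{P_i}{m_i-m_{i+1}}.$$

As $\rho\to\infty$ and $m\to\infty$, the right side divided by $m$ tends to $\sum_i\beta_ic_i\log(1/c_i)$. For $i<K$,

$$c_i\log(1/c_i)+(1-c_i)\gamma_{K-i}=\gamma_{K-i+1}.$$

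Backward induction on $i$ shows that the sum equals $\gamma_K$. □

For two users, the guarantee per output dimension improves from $1/2$ to $1/(2e)$ nats. For ten users, it improves from $4.5$ to about $0.765$ nats. Theorems 1 and 2 give the upper bound in (1).

## IV. Worst-Case Channels

*Theorem 3:* There is an absolute constant $c_0>0$ such that, for all $K\ge2$, $t\ge1$, and $m\ge24$,

$$D(K,m,t)\ge c_0\,m\min\{\log K,\sqrt{K/t},K/t\}.$$

The proof occupies this section. The channels have two tones. One group of users, called the *clock*, rotates an imbalance between the tones while barely reducing it. A second group is driven by the clock and maintains a much larger imbalance.

### A. Reductions

Adding users with zero channels, or outputs containing only independent noise, shows that $D$ is nondecreasing in $K$ and $m$. Next, take $k$ block-diagonal copies of a channel and multiply each power by $k$. The replicated iterates satisfy (2), so

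$$D(K,km,t)\ge kD(K,m,t).\tag{7}$$

It is therefore enough to prove the theorem for $m=24$. The following example handles any bounded number of users.

*Lemma 2:* $D(2,2,t)\ge1/(56t)$.

*Proof:* Let $\theta=1/(8t)$, $S_z=H_1=I$, $H_2=\operatorname{diag}(1-\theta,1+\theta)^{-1/2}$, and $P_1=P_2=2$. For $p,q\in[0,1]$, the matrices

$$A_1=\operatorname{diag}(1-p,1+p),\qquad A_2=\operatorname{diag}(1+(1+\theta)q,\ 1-(1-\theta)q)$$

use full power. By (2), user 1 first chooses $p=0$ and afterwards $p=q$. User 2 chooses $q=(p+3\theta)/(1-\theta^2)$ as long as this is at most 1.

Thus $q$ grows from 0 by at most $4\theta$ per iteration, and $q\le1/2$ through iteration $t$. Since $\operatorname{tr}W=6+2\theta q$, the sum rate is at most $\log(3+\theta/2)$. The choice $p=q=1$ achieves $\log(3+\theta)$, which is larger by at least $\theta/7$. □

The next lemma allows the starting point to be prescribed.

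*Lemma 3:* Suppose that every $H_i$ has $r$ linearly independent columns and that $P_i\lambda_{\max}(H_i^TS_z^{-1}H_i)<1$. Let $\Delta_t$ be the gap from any start $S_i^0\ge0$ with $\operatorname{tr}(S_i^0)=P_i$. Then $D(K+1,m+r,t)\ge\Delta_t$ for all $t\ge1$.

*Proof:* Append $r$ outputs with independent unit noise, and append an $r\times r$ block $G_i$ below $H_i$. The blocks are chosen in order so that the first iteration from zero produces the $S_i^0$.

Write the noise and interference seen by user $i$ as $\begin{bmatrix}V&B\\B^T&V'\end{bmatrix}$, where $V\ge S_z$, and let $F=V'-B^TV^{-1}B>0$. User $i$ maximizes $\log|I+\Gamma S|$, where

$$\Gamma=H_i^TV^{-1}H_i+(G_i-B^TV^{-1}H_i)^TF^{-1}(G_i-B^TV^{-1}H_i).$$

A suitable $G_i$ makes $\Gamma$ equal to any prescribed matrix that dominates $H_i^TV^{-1}H_i$. By hypothesis, there is a $\lambda>P_i$ with $H_i^TV^{-1}H_i\le I/\lambda$. So $\Gamma=(\lambda I-S_i^0)^{-1}$ can be arranged. The user then maximizes $|\lambda I-S_i^0+S|$, and the arithmetic-geometric mean inequality gives $S=S_i^0$.

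Add a last user with power $r\rho$, whose channel is the identity on the new outputs and zero on the old ones. The other covariances lie in a compact set independent of $\rho$. So, as $\rho\to\infty$, this user always chooses $\rho I+O(1)$. From the second iteration on, each original user therefore sees $\Gamma=H_i^TV^{-1}H_i+O(1/\rho)$.

The maximizer of $\log|I+\Gamma S|$ is unique, hence continuous, in $\Gamma>0$. Thus the original users' inputs after $t$ iterations converge to those of the prescribed run after $t-1$ iterations. Whenever the last input is $\rho I+O(1)$, the enlarged log-determinant equals the original one plus $r\log\rho+o(1)$. Comparing with an optimal input for the original users shows that the lower limit of the gap is at least $\Delta_{t-1}\ge\Delta_t$. □

### B. Two-Tone Channels

Complex notation is convenient. A complex channel becomes a real one when each matrix $B$ is replaced by $\begin{bmatrix}\operatorname{Re}B&-\operatorname{Im}B\\\operatorname{Im}B&\operatorname{Re}B\end{bmatrix}$ and the powers are doubled. This preserves (2). Differences of real sum rates equal differences of the complex $\log|W|$.

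A *two-tone channel* has output space $\mathbb C^{m'}\oplus\mathbb C^{m'}$. User $i$ has power 2 and channel $\operatorname{diag}(h_i,h_i)$, where $h_i\in\mathbb C^{m'}$ is nonzero. Consider the inputs $S_i=\operatorname{diag}(1+p_i,1-p_i)$ with $|p_i|\le1$. Given initial values $p_i^0$ and a Hermitian matrix $X_0$, let the noise covariances of the tones be

$$Z^\pm=I\pm X_0-\sum_i(1\pm p_i^0)h_ih_i^*.\tag{8}$$

These will be positive definite in the examples. Then

$$W=\operatorname{diag}(I+X,I-X),\qquad X=X_0+\sum_i(p_i-p_i^0)h_ih_i^*$$

and $\log|W|=\log|I-X^2|$. Define the odd function

$$\phi(X)=(I-X)^{-1}-(I+X)^{-1}=2X(I-X^2)^{-1}.$$

By (2), a feasible $p_i$ is the water-filling response if, at the updated $X$,

$$h_i^*\phi(X)h_i=0,\qquad\text{or}\qquad p_i=\pm1\ \text{ and }\ p_ih_i^*\phi(X)h_i\le0.\tag{9}$$

The real channel has $4m'$ outputs. Lemma 3 applies to it with $r=4$, provided that

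$$4h_i^*(Z^\pm)^{-1}h_i<1\quad\text{for all }i.\tag{10}$$

### C. The Clock

Let $m'=2$. For $v\in\mathbb R^3$, write

$$v\cdot\sigma=\begin{bmatrix}v_3&v_1-\mathrm iv_2\\v_1+\mathrm iv_2&-v_3\end{bmatrix}.$$

This matrix has eigenvalues $\pm|v|$. For $J\ge3$ and $0<\theta<1$, the unit vectors

$$d_j=\left(\theta\cos\tfrac{2\pi j}J,\ \theta\sin\tfrac{2\pi j}J,\ \sqrt{1-\theta^2}\right)$$

are the vertices of a regular spherical polygon. Its area $\Omega$ satisfies

$$\theta^2\le\Omega\le2\pi\theta^2.\tag{11}$$

Indeed, its horizontal projection contains a regular planar $J$-gon of circumradius $\theta$, and it lies in a cap of area $2\pi(1-\sqrt{1-\theta^2})$.

Let $U_j$ be the rotation about $d_j\times d_{j+1}$ that takes $d_j$ to $d_{j+1}$. By the Gauss–Bonnet theorem [9], parallel transport around a convex spherical polygon rotates the tangent plane by the enclosed area. So $\Theta_j=U_{j+J-1}\cdots U_j$ is a rotation about $d_j$ through the angle $\pm\Omega$.

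The clock consists of $J$ consecutive pairs of users. The vectors of pair $j$ are $f_j^+/\sqrt{4J}$ and $f_j^-/\sqrt{4J}$, where $f_j^\pm$ are unit eigenvectors of $d_j\cdot\sigma$ for the eigenvalues $\pm1$. Thus $\sum_ih_ih_i^*=I/4$.

*Lemma 4:* The following holds for every sufficiently small absolute constant $\kappa>0$. Let $t\ge1$, $\Omega\le\pi$, $t\theta^2\le\kappa J$, and $\varepsilon=\kappa\theta$. Start the clock from $p_i^0=0$ and $X_0=y_0\cdot\sigma$, where $y_0\perp d_0$ and $|y_0|=\varepsilon$. At the end of each iteration, allow $X$ to be shifted by a prescribed $w\cdot\sigma$ with $w\perp d_0$. Suppose that the lengths of the first $t$ vectors $w$ sum to at most $\varepsilon/8$. Then, at the end of every iteration $t'\le t$, both before and after the shift,

$$\|X-(\Theta_0^{t'}y_0)\cdot\sigma\|\le\varepsilon/3.\tag{12}$$

*Proof:* Let every user solve $h_i^*\phi(X)h_i=0$, ignoring the constraint $|p_i|\le1$. It is shown at the end that the constraint holds, so that this is the actual run. The constants in $O(\cdot)$ in this proof do not depend on $\kappa$.

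Number the pair updates consecutively by $j=1,\ldots,tJ$. Let $w_j$ be the shift following update $j$, which is zero unless $J$ divides $j$. After this update and shift, let $a_j,b_j$ be the diagonal entries of $X$ in the basis $f_j^\pm$. Then

$$X=\tfrac12(a_j+b_j)I+v_j\cdot\sigma,\qquad v_j=y_j+z_jd_j$$

where $y_j\perp d_j$, $z_j=(a_j-b_j)/2$, and $a_0=b_0=0$. Put

$$\beta=|d_{j+1}-d_j|\le2\pi\theta/J,\qquad u_j=v_j\cdot(d_{j+1}-d_j).$$

Note that $tJ\beta^2\le40\kappa$.

Let $\Pi_j$ be the orthogonal projection onto $d_j^\perp$. In the next basis $f_{j+1}^\pm$, the matrix $X$ has diagonal entries $a_j+u_j$ and $b_j-u_j$. Its off-diagonal entry has squared modulus $q_j=|\Pi_{j+1}v_j|^2$. Each user of the pair changes only its own diagonal entry.

If that entry is $a$ and the other is $b$, the user solves

$$1+a-\frac{q_j}{1+b}=1-a-\frac{q_j}{1-b}.$$

With $\psi(b)=b/(1-b^2)$, the recursion is therefore

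$$a_{j+1}=-q_j\psi(b_j-u_j),\qquad b_{j+1}=-q_j\psi(a_{j+1}),\qquad y_{j+1}=\Pi_{j+1}v_j+w_{j+1}.\tag{13}$$

*1) Size of the state.* The claim is that $|y_j|\le2\varepsilon$ and $|a_j|,|b_j|\le\varepsilon\beta$. Assume this up to index $j$. Then $|u_j|\le3\varepsilon\beta$ and $q_j\le9\varepsilon^2$. Since $|\psi'|\le2$ on $[-1/4,1/4]$, (13) gives the claim for $a_{j+1}$ and $b_{j+1}$.

For $y\perp d_j$, $|\Pi_{j+1}y-U_jy|\le\beta^2|y|/2$. Also, $|\Pi_{j+1}d_j|\le\beta$. Hence

$$|\Pi_{j+1}v_j-U_jy_j|\le2\varepsilon\beta^2.\tag{14}$$

The errors $y_{j+1}-U_jy_j$ thus have total length at most $2\varepsilon\beta^2tJ+\varepsilon/8\le\varepsilon/4$. This completes the induction. It also proves (12), because $\varepsilon/4+\varepsilon\beta\le\varepsilon/3$.

*2) Variation of the diagonal.* Let $\delta_j=|a_{j+1}-a_j|+|b_{j+1}-b_j|$. The identity

$$v_j-v_{j-1}=(z_j-z_{j-1}-u_{j-1})d_j+w_j$$

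and the bound $|d_{j+1}-2d_j+d_{j-1}|=O(\theta/J^2)$ give

$$|u_j-u_{j-1}|=O(\varepsilon\theta/J^2+\beta|w_j|).$$

By (14), $|q_j-q_{j-1}|=O(\varepsilon^2\beta^2+\varepsilon|w_j|)$. Subtracting consecutive instances of (13) yields

$$\delta_j\le\tfrac12\delta_{j-1}+O(\varepsilon\theta/J^2+\beta|w_j|),\qquad\delta_0\le2\varepsilon\beta.$$

So the sum of $\delta_j$ over any set of at most $t$ indices is

$$O(\varepsilon\beta+t\varepsilon\theta/J^2)=O(\kappa/J).\tag{15}$$

*3) The power constraints.* Fix $0\le j<J$ and $t'\le t$, and let $\bar y=\sum_{k=0}^{t'-1}y_{j+kJ}$. The errors $y_{j+(k+1)J}-\Theta_jy_{j+kJ}$ have total length at most $\varepsilon/4$. Telescoping gives $|(I-\Theta_j)\bar y|\le5\varepsilon$.

Since $\bar y\perp d_j$ and $2\sin(\Omega/2)\ge\theta^2/2$, it follows that $|\bar y|\le10\varepsilon/\theta^2$. Using $d_j\cdot(d_{j+1}-d_j)=-\beta^2/2$,

$$\left|\sum_{k=0}^{t'-1}u_{j+kJ}\right|\le\frac{10\varepsilon\beta}{\theta^2}+\frac{t\varepsilon\beta^3}2=O(\kappa/J).\tag{16}$$

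At update $j+1$, the two users change their $p_i$ by $4J(a_{j+1}-a_j-u_j)$ and $4J(b_{j+1}-b_j+u_j)$. By (15) and (16), every $p_i$ stays of size $O(\kappa)$, which is less than 1. □

Fix such a $\kappa\le1/12$ from now on, and consider the clock alone, without shifts. Choose $\theta^2=\min\{1/2,\kappa J/t\}$, so that $\Omega\le\pi$. By (12), both eigenvalues of $X$ have modulus at least $2\varepsilon/3$ after $t$ iterations. Hence $\log|W|\le-\varepsilon^2/2$.

On the other hand, $X=0$ is feasible. Let

$$G=\sum_{j=1}^Jd_jd_j^T=J\operatorname{diag}(\theta^2/2,\theta^2/2,1-\theta^2).$$

Give the two users of pair $j$ the values $\mp4Jd_j^TG^{-1}y_0$. These have modulus at most $12\kappa\le1$, and they cancel $X_0$. So the gap is at least $\varepsilon^2/2$.

By (8), $Z^\pm\ge I/2$, so (10) holds. Lemma 3 gives $D(2J+1,12,t)\ge\kappa^2\theta^2/2$. Together with Lemma 2 for $K<7$, this proves

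$$D(K,12,t)\ge c'\min\{1,K/t\}\tag{17}$$

for all $K\ge2$ and $t\ge1$, with an absolute constant $c'>0$.

### D. A Large Imbalance Driven by the Clock

Let $J\ge J_0$, and set

$$L=\min\{\tfrac14\log J,\ \kappa'\sqrt{J/t}\},\qquad\nu=2L/J,\qquad\tau=\tanh L.$$

Here $J_0$ is a large absolute constant and $\kappa'$ is a small one. Assume that $L\ge2$.

The area $\Omega$ varies continuously from 0 to $2\pi$ with $\theta$. Choose $\theta$ so that $\Omega=\pi$. Then $\Theta_0y_0=-y_0$, and (11) gives $\varepsilon\ge\kappa/\sqrt2$. Also, $t\theta^2\le\kappa J$ if $\kappa'$ is small. Let $g_{\pm1}$ be unit eigenvectors of $y_0\cdot\sigma$ for the eigenvalues $\pm\varepsilon$.

Enlarge each tone to $\mathbb C^2\oplus\mathbb C^3$, with the clock acting on the first summand. On the second summand, $X$ will be diagonal and will follow the three-stage path

$$(-\tau,0,0)\to(0,\tau,0)\to(0,0,-\tau)\to(\tau,0,0).\tag{18}$$

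In each stage, two coordinates move monotonically so that $\prod_k(1-x_k^2)=1-\tau^2$. Both move in the same direction $s$, which is $+1$, $-1$, and $+1$ in the three stages.

Each moving $\operatorname{artanh}x_k$ changes by $L$ during a stage. Cut each stage into $J$ steps in which these two quantities change by $\nu$ in total absolute value. For a step from $x$ to $x+\eta$,

$$|\eta_k|\le\nu,\qquad|\eta_k|=O(\nu)(1-x_k^2),\qquad\sum_k\phi(x_k)\eta_k=O(\nu^2).\tag{19}$$

The last estimate follows by Taylor expansion of $\sum_k\log(1-x_k^2)$, which is constant along the path.

After the clock users, place four users for each step, in the order of the steps. If coordinates $k$ and $l$ move, the four vectors are

$$h=\left(\sqrt{\omega_s}\,g_s,\ \ \pm\sqrt{|\eta_k|/8}\,e_k\pm\sqrt{|\eta_l|/8}\,e_l\right)$$

with all choices of signs. Here $\omega_{+1}=\omega$ and $\omega_{-1}=2\omega$, and $\omega\le\nu$ is chosen below. These users start from $p^0=-s$, and $X_0=(y_0\cdot\sigma)\oplus\operatorname{diag}(-\tau,0,0)$.

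*Lemma 5:* For a suitable $\omega=O(\nu^2)$, the matrices (8) are positive definite and satisfy (10). Moreover, in each of the first $t$ iterations, every added user reverses the sign of its $p_i$, and the clock block satisfies (12).

*Proof:* Define a candidate run by these reversals, with the clock following Lemma 4. By uniqueness of the water-filling response, it suffices to verify (9) for the added users.

The cross terms cancel in each group of four. So, in an odd iteration, a group adds

$$8s\omega_sg_sg_s^*\oplus\operatorname{diag}(\eta)$$

to $X$. Thus $X$ is block diagonal between groups and whenever the clock users move. Its second block follows (18), and the total shift of its first block is $16J\omega\,(y_0/\varepsilon)\cdot\sigma$. In an even iteration, all these changes are negated. Lemma 4 applies provided that

$$16J\omega t\le\varepsilon/8.\tag{20}$$

Consider a user in an odd iteration. Let $\bar X=\bar X_c\oplus\operatorname{diag}(x)$ be the state before its group moves, and let $X$ be the state after its own move.

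By (12) and (20), $\|\bar X_c+y_0\cdot\sigma\|\le\varepsilon/3+\varepsilon/8\le\varepsilon/2$. Since $\phi(\bar X_c)=2\bar X_c+O(\varepsilon^3)$ and $\kappa$ is small,

$$s\,g_s^*\phi(\bar X_c)g_s\le-\varepsilon/2.$$

Together with (19) and $s|\eta_k|=\eta_k$, this gives

$$s\,h^*\phi(\bar X)h\le-\omega\varepsilon/2+O(\nu^2).$$

Again by (19), every vector $h$ of the group satisfies $h^*(I\pm\bar X)^{-1}h=O(\nu)$. Hence $hh^*\le O(\nu)(I\pm\bar X)$. It follows that $I\pm X$ lies between $(1-O(\nu))(I\pm\bar X)$ and $(1+O(\nu))(I\pm\bar X)$. Replacing $\bar X$ by $X$ therefore changes $h^*\phi(\cdot)h$ by $O(\nu^2)$, and

$$s\,h^*\phi(X)h\le-\omega\varepsilon/2+C\nu^2$$

for an absolute constant $C>0$.

Take $\omega=2C\nu^2/\varepsilon$. Then (9) holds with $p_i=s$. Since $\phi$ is odd, the same calculation covers the even iterations. The requirement $\omega\le\nu$ holds for large $J_0$. Condition (20) holds for small $\kappa'$, because $Jt\nu^2=4L^2t/J\le4\kappa'^2$.

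It remains to check the noise. Both $Z^\pm$ are block diagonal. Their clock blocks are at least $(3/4-\varepsilon-\varepsilon/8)I\ge I/2$. By (8) and (18), their second blocks are

$$\begin{aligned}I+\operatorname{diag}(-\tau,0,0)-\operatorname{diag}(0,\tau,\tau)&=(1-\tau)I,\\ I-\operatorname{diag}(-\tau,0,0)-\operatorname{diag}(2\tau,\tau,\tau)&=(1-\tau)I.\end{aligned}$$

Since $1-\tau\ge e^{-2L}$, every added user has

$$h^*(Z^\pm)^{-1}h=O(\nu e^{2L})=O(J^{-1/2}\log J).$$

So (10) holds for large $J_0$. It holds for the clock users as before. □

*Proof of Theorem 3:* In the run of Lemma 5, after $t$ iterations,

$$\log|W|\le\log(1-\tau^2)\le-2L+2\log2.$$

Now average the initial inputs with the inputs after one iteration. This gives a feasible, block-diagonal $X$ whose second block is zero and whose clock block has norm at most $1/2$. There, $\log|W|\ge2\log(3/4)$. So the gap after $t$ iterations is at least $2L-2\ge L$.

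The real channel has $14J$ users and 20 outputs. By Lemma 3,

$$D(14J+1,24,t)\ge L.$$

Take $J=\lfloor(K-1)/14\rfloor$. If $J\ge J_0$ and $L\ge2$, this bounds $D(K,24,t)$ below by a constant times $\min\{\log K,\sqrt{K/t}\}$. Otherwise, that minimum is at most an absolute constant, and (17) gives the required bound. Finally, (7) gives $D(K,m,t)\ge\lfloor m/24\rfloor D(K,24,t)$. □

## V. Conclusion

Iterative water-filling comes within $(K-1)m/(t+1)$ nats of the sum capacity after $t$ iterations from zero, whatever the gains and powers. Its worst loss per output dimension after one iteration, over all $m$, is exactly $\gamma_K/2$. For $m\ge24$, a loss of order $m\log K$ can persist for $K/\log^2K$ iterations. For the same $m$ and all $\epsilon$ below an absolute constant, $\Theta(K/\epsilon)$ iterations are necessary and sufficient to guarantee a loss of at most $\epsilon$ nats per output dimension.

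The slow channels depend on $t$, so they do not rule out eventual exponential convergence on a fixed channel, as observed numerically in [1]. The threshold $m\ge24$ has not been optimized. The exact order of the worst gap for $K/\log^2K<t<K$ is not determined here.

## References

[1] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inform. Theory*, vol. 50, pp. 145–152, Jan. 2004.

[2] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," arXiv:1310.6957.

[3] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130.

[4] R. Eghbali and M. Fazel, "Worst case competitive analysis of online algorithms for conic optimization," arXiv:1611.00507.

[5] S. Banerjee, V. Gkatzelis, A. Gorokh, and B. Jin, "Online Nash social welfare maximization with predictions," arXiv:2008.03564.

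[6] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Water-filling is universally minimax optimal," arXiv:2603.26893.

[7] D. Burgarth, P. Facchi, V. Giovannetti, H. Nakazato, S. Pascazio, and K. Yuasa, "Non-Abelian phases from a quantum Zeno dynamics," arXiv:1305.6433.

[8] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge, U.K.: Cambridge Univ. Press, 1990.

[9] M. P. do Carmo, *Differential Geometry of Curves and Surfaces*. Englewood Cliffs, NJ: Prentice-Hall, 1976.
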